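\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CCal}{\mathcal{C}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\KCal}{\mathcal{K}}
\newcommand{\LCal}{\mathcal{L}}
\newcommand{\MCal}{\mathcal{M}}
\newcommand{\Reg}{{\rm Regret}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Cubic Threshold for Replay Memory in Online Optimization with Time-Varying Distributions under a Distribution-Free Polyak-\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

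\begin{document}
\maketitle

\begin{abstract}
We ask how many past samples a first-order method must store to compete with the best fixed decision when the loss is nonconvex and the data distribution follows an arbitrary sequence fixed in advance. We assume that the sample losses are $\beta$-smooth, that their gradients differ by at most $G$ and are bounded by $G$ at the starting point, and that every mixture of them satisfies the Polyak-\L{}ojasiewicz condition with constant $\mu$. For dimension-free guarantees, the answer is $\kappa^3$ up to logarithmic factors, where $\kappa=\beta/\mu$. We give a method that stores $O(\kappa^3\log^2(2\kappa))$ samples, for any horizon $T$ and any dimension, and has expected regret $O(\frac{G^2}{\mu}(\log T+\kappa^3))$. The logarithmic term is optimal even for strongly convex losses. Conversely, for large $\kappa$ and in high dimension, every randomized first-order method that stores fewer than $\kappa^3/\mathrm{polylog}(\kappa T)$ samples can be forced to have regret $G^2T/(4\kappa^7\mu)$, however it selects them. Thus, with $\kappa^{3-\epsilon}$ stored samples, the worst-case regret remains linear up to horizons exponential in a power of $\kappa$.
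\end{abstract}

\section{Introduction}
Many decisions are made from a stream of data whose distribution changes over time. The usual tool is online stochastic gradient descent, which uses each sample once and then discards it. For strongly convex losses, little is lost by doing so: the regret against the best fixed decision is logarithmic, however fast the distribution moves~\cite{HAK07}. When nonconvex models are trained on such streams, it is common to keep a buffer of old samples and to \emph{replay} them, that is, to evaluate their gradients again at new points~\cite{CRE+19}. We study how large this buffer has to be.

Our starting point is the work of Pun, Farokhi and Shames~\cite{PFS23}, who replace strong convexity by the Polyak-\L{}ojasiewicz (PL) condition. They contrast two responses to a changing distribution: committing to one distributionally robust decision, and tracking the optimum online. For the second, they bound the dynamic regret in terms of the cumulative Wasserstein drift. When the drift is fast, that bound is linear in the horizon and does not ensure that the online method does as well as the fixed robust decision. One would like a guarantee against every fixed decision that needs no bound on the drift.

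Sums of PL functions need not be PL, so such a guarantee calls for an assumption on mixtures of distributions. We assume that the PL condition holds with constant $\mu$ under every finitely supported distribution, in analogy with assuming that every sample loss is strongly convex. We also assume that the sample losses are $\beta$-smooth, and that their gradients differ by at most $G$ and are bounded by $G$ at the starting point. Writing $\kappa=\beta/\mu$, we prove two results.
\begin{itemize}
\item A buffer of $O(\kappa^3\log^2(2\kappa))$ samples gives regret $O(\frac{G^2}{\mu}(\log T+\kappa^3))$ for every sequence of distributions fixed in advance (Theorem~\ref{thm:upper}). The method evaluates two gradients of each new sample, and its total number of replayed gradients grows only logarithmically in $T$.
\item A buffer of fewer than $\kappa^3/\mathrm{polylog}(\kappa T)$ samples cannot guarantee regret below $G^2T/(4\kappa^7\mu)$, when $\kappa$ and the dimension are large (Theorem~\ref{thm:lower}). This covers randomized first-order methods that choose the buffer adaptively, make many queries per round, and remember every value and gradient they have seen.
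\end{itemize}
Hence, up to logarithmic factors, $\kappa^3$ stored samples are necessary and sufficient for a dimension-free regret bound of the form $\mathrm{poly}(\kappa)\frac{G^2}{\mu}T^{1-\delta}$ with fixed $\delta\in(0,1)$. Once the buffer has this size, the strongly convex rate is attainable.

The following heuristic explains the exponent. Suppose the minimizer of the past losses moves a distance $r$ away from a point where their average gradient is known. A buffer of $m$ samples updates this gradient with error $\beta r/\sqrt m$, and so locates the new minimizer to within $\kappa r/\sqrt m$. Future losses can charge $\beta\kappa^2r^2/m$ for this error. On the other hand, following the minimizer gains about $\mu r^2$ over any fixed decision. The two amounts agree at $m=\kappa^3$.

\subsection{Related Works}
Online optimization under the PL condition has mostly been analyzed through dynamic regret, with bounds that involve the variation of the losses or of the distributions~\cite{KMD22,PFS23}. For general nonconvex losses, one can obtain dimension-dependent $O(\sqrt T)$ regret from a global optimization oracle~\cite{SN20}, or control a stationarity measure by re-evaluating a window of past losses~\cite{HSZ17}. The closest first-order results on global regret concern losses that are convex after a reparameterization. Ghai, Lu and Hazan~\cite{GLH22} obtain regret $O(T^{2/3})$ under a compatibility condition on the reparameterization. Barakat et al.~\cite{BKP+26} improve this to $O(\sqrt T)$ and show that online gradient descent can have linear regret without the condition. Our upper bound requires curvature but no compatibility, and our lower bound applies to all first-order methods with a small buffer. Pedramfar et al.~\cite{PKQA26} separate offline from online optimization for a class in which sums of losses are hard to minimize. In our class, every sum is easy to minimize offline.

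Memory lower bounds for continual learning appear in~\cite{KHD20,CPP22}. They concern the information needed to remain accurate on earlier tasks, whereas we count the samples that can still be queried and measure regret. Demidovich and Richt\'arik~\cite{DR26} study how much history to retain in drifting least squares. Mavrothalassitis et al.~\cite{MSDC24} bound the number of gradients needed to minimize every prefix of a strongly convex finite sum when all samples are kept.

Our method uses the recursive gradient estimator of SARAH and SPIDER~\cite{NLST17,FLLZ18}, together with the classical ideas of following the leader, continuation and reservoir sampling. The lower bound hides directions by random rotations and flat regions, as in~\cite{WS16,CDHS20}, and uses the dyadic decomposition of time familiar from~\cite{DNPR10}. Oracle lower bounds for a single PL function are given in~\cite{YFL23,MKT26}. Our construction has to keep the PL inequality for all mixtures at once.

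\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $(t)_+=\max\{t,0\}$, and $[N]=\{1,\ldots,N\}$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The optimality gap of $F$ is $\Delta_F(x)=F(x)-\inf F$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Online Stochastic Optimization with Replay}
\subsection{Problem Formulation}
Let $\LCal\colon\R^{n_x}\times\Omega\to\R$ be a measurable loss. Let $\PP_1,\PP_2,\ldots$ be distributions on $\Omega$, fixed in advance, such that $\FCal_t(x)=\E_{w\sim\PP_t}\LCal(x,w)$ is finite. In round $t$, the method chooses $x_t$ and then receives an independent sample $w_t\sim\PP_t$. Its performance is measured by
\[
\Reg(T)=\sup_{u\in\R^{n_x}}\sum_{t=1}^T\E[\FCal_t(x_t)-\FCal_t(u)].
\]

\begin{definition}[Method with Buffer Size $m$]
Such a method starts round $t$ with a buffer of at most $m$ earlier samples. After choosing $x_t$, it may query the value and gradient of $\LCal(\cdot,w)$ at adaptively chosen points, where $w$ is $w_t$ or is in the buffer. It then keeps at most $m$ of these samples, and the others are lost. The method may be randomized and may remember all answers, but it has no other access to $\LCal$.
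\end{definition}

Let $\MCal$ be the set of finite convex combinations of the functions $\LCal(\cdot,w)$, $w\in\Omega$. We call its elements \emph{mixtures}.

\begin{assumption}[Smoothness]\label{as:smooth}
For every $w\in\Omega$, the function $\LCal(\cdot,w)$ is $\beta$-smooth.
\end{assumption}
\begin{assumption}[Bounded Gradient Differences]\label{as:grad}
For all $x,w,w'$, we have $\|\nabla\LCal(x,w)-\nabla\LCal(x,w')\|\le G$ and $\|\nabla\LCal(0,w)\|\le G$.
\end{assumption}
\begin{assumption}[Distribution-Free PL Condition]\label{as:PL}
For every $F\in\MCal$ and every $x$, we have $\frac12\|\nabla F(x)\|^2\ge\mu\Delta_F(x)$.
\end{assumption}

The constants $\beta\ge\mu>0$ are known to the method, and $\kappa=\beta/\mu$. The bounds in Assumptions~\ref{as:smooth} and~\ref{as:grad} extend to mixtures. Assumptions~\ref{as:smooth} and~\ref{as:PL} are stronger than their counterparts in~\cite{PFS23}, which concern only the functions $\FCal_t$. In exchange, nothing is assumed about the drift. Examples are given in Section~\ref{sec:app}.

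\subsection{Performance Analysis}
Assumptions~\ref{as:smooth}--\ref{as:PL} are in force throughout this subsection. For $F\in\MCal$, the set $X_F$ of minimizers is nonempty, and
\begin{equation}\label{eq:basic}
\tfrac\mu2\dist(x,X_F)^2\le\Delta_F(x),\qquad\|\nabla F(x)\|^2\le2\beta\Delta_F(x).
\end{equation}
Indeed, $\frac{d}{dt}\sqrt{\Delta_F}\le-\sqrt{\mu/2}\,\|\dot x\|$ along the gradient flow, so the flow reaches $X_F$ along a path of length at most $\sqrt{2\Delta_F(x)/\mu}$; see~\cite[Appendix A]{KNS16}. The second inequality follows by taking one gradient step.

\begin{lemma}[Change of Distribution]\label{lem:change}
For $A,F\in\MCal$ and all $x,u$,
\[
\Delta_F(x)\le2\Delta_F(u)+4\kappa\big(\Delta_A(x)+\Delta_A(u)\big).
\]
\end{lemma}
\begin{proof}
Let $x',u'$ be points of $X_A$ nearest to $x,u$. The PL inequality for $(1-\epsilon)A+\epsilon F$ at $x'$ gives $\epsilon(F(x')-F(u'))\le\epsilon^2\|\nabla F(x')\|^2/(2\mu)$. Letting $\epsilon\to0$ yields $F(x')\le F(u')$. By \eqref{eq:basic}, $\sqrt{\Delta_F}$ is $\sqrt{\beta/2}$-Lipschitz, so
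\[
\sqrt{\Delta_F(x)}\le\sqrt{\Delta_F(u)}+\sqrt\kappa\big(\sqrt{\Delta_A(x)}+\sqrt{\Delta_A(u)}\big).
\]
Squaring gives the claim.
\end{proof}

The method divides time into blocks. In a block with losses $f_1,\ldots,f_n$, it fixes an \emph{anchor} $z$ and plays
\begin{equation}\label{eq:play}
x_j=z-\frac1{\beta(n+j)}\sum_{l<j}\nabla f_l(z),\qquad j=1,\ldots,n.
\end{equation}
This works well when $z$ nearly minimizes a discounted average of the past.

\begin{lemma}[Regret in One Block]\label{lem:block}
Let $F,f_1,\ldots,f_n\in\MCal$, $n\ge4$ and $0<\alpha\le1/(16\kappa)$. Put $h=\frac1n\sum_jf_j$ and $F^+=(1-\alpha)F+\alpha h$. For all $z,u$, the points \eqref{eq:play} satisfy
\[
\sum_{j=1}^n[f_j(x_j)-f_j(u)]\le\frac n\alpha\big[(1-\alpha)\Delta_F(u)-\Delta_{F^+}(u)\big]+10\kappa n\Delta_F(z)+\frac{G^2}{2\beta}.
\]
\end{lemma}
\begin{proof}
Write $\theta_j=\sum_{l\le j}\nabla f_l(z)$, $\Lambda_j=\beta(n+j)$ and $g=\|\nabla h(z)\|$. Smoothness and the inequality $\Lambda_j^{-1}+\beta\Lambda_j^{-2}\le\Lambda_{j-1}^{-1}$ give
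\[
f_j(x_j)-f_j(z)\le\frac{\|\theta_{j-1}\|^2}{2\Lambda_{j-1}}-\frac{\|\theta_j\|^2}{2\Lambda_j}+\frac{\|\nabla f_j(z)\|^2}{2\Lambda_j}.
\]
Since $\frac1n\sum_j\|\nabla f_j(z)\|^2\le g^2+G^2$ and $n\ge4$, summation gives
\begin{equation}\label{eq:gain}
\sum_jf_j(x_j)\le n\Big(h(z)-\frac{g^2}{8\beta}\Big)+\frac{G^2}{2\beta}.
\end{equation}
Let $x^*$ be a point of $X_F$ nearest to $z$, and let $r=\|z-x^*\|$. Since $\|\nabla F^+(x^*)\|\le\alpha(g+\beta r)$, the PL inequality for $F^+$ at $x^*$ yields
\[
h(x^*)-h(u)\le\frac{(1-\alpha)\Delta_F(u)-\Delta_{F^+}(u)}{\alpha}+\frac{g^2+\beta^2r^2}{16\beta}.
\]
Moreover, $h(z)-h(x^*)\le gr+\frac\beta2r^2\le\frac{g^2}{16\beta}+\frac92\beta r^2$. Insert both bounds into \eqref{eq:gain} and use $5\beta r^2\le10\kappa\Delta_F(z)$.
\end{proof}

We next compute anchors from stored samples. For a point $z$ and a gradient estimate $d$, define
\[
\ECal_F(z,d)=\Delta_F(z)+\|d-\nabla F(z)\|^2/\mu.
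\]
Suppose we have a pair $(z,d)$ for an old mixture $A$, and the exact gradient $\nabla B(z)$ of a new mixture $B$. We want a pair for $F=(1-q)A+qB$, where $0<q<1$. Descending on $F$ directly could follow a long path, and the estimation error grows with the path. We therefore raise the weight of $B$ gradually. Set
\[
L=\lceil2\ln\kappa\rceil+24,\quad S=\lceil10^6L^2\kappa^3\rceil,\quad\rho=\frac LS,\quad\gamma=\frac\rho\mu,\quad q_s=q\min\Big\{1,\frac{(1+\rho)^s}{\kappa}\Big\}.
\]
For $0\le s<2S$, let $f_s^A$ and $f_s^B$ be sample losses drawn independently from the distributions that define $A$ and $B$. Starting from $y_0=z$, $a_0=d$ and $b_0=\nabla B(z)$, put $d_s=(1-q_s)a_s+q_sb_s$ and
\begin{equation}\label{eq:solver}
\begin{aligned}
y_{s+1}&=y_s-\gamma d_s,\\
a_{s+1}&=a_s+\nabla f_s^A(y_{s+1})-\nabla f_s^A(y_s),\\
b_{s+1}&=b_s+\nabla f_s^B(y_{s+1})-\nabla f_s^B(y_s).
\end{aligned}
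\end{equation}

\begin{lemma}[Continuation with Stored Samples]\label{lem:solver}
For every $u$,
\[
\E\,\ECal_F(y_{2S},d_{2S})\le\tfrac32(1-q)^2\ECal_A(z,d)+\frac{\ECal_A(z,d)+\Delta_A(u)+\Delta_F(u)}{2000\kappa}.
\]
\end{lemma}
\begin{proof}
Subtract constants so that $A(u)=B(u)=0$. Put
\[
V=\Delta_A(u)+\Delta_F(u),\qquad H_s=(1-q_s)A+q_sB,\qquad\phi_s=H_s(y_s)+V.
\]
Since $H_s$ is a convex combination of $A$ and $F$, we have $-V\le\min H_s\le0$. Hence $\phi_s-V\le\Delta_{H_s}(y_s)\le\phi_s$. Since $H_0=(1-1/\kappa)A+F/\kappa$, Lemma~\ref{lem:change} gives $\phi_0\le5\Delta_A(z)+5V$.

Let $e=d-\nabla A(z)$, $e_s=d_s-\nabla H_s(y_s)$ and $\Sigma=\E\sum_{s<2S}\|y_{s+1}-y_s\|^2$. The sequences $a_s-\nabla A(y_s)-e$ and $b_s-\nabla B(y_s)$ are martingales starting at zero. By smoothness, their second moments are at most $\beta^2\Sigma$. Therefore
\begin{equation}\label{eq:err}
\E\|e_s\|^2\le(1-q_s)^2\|e\|^2+\beta^2\Sigma.
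\end{equation}
As $\gamma\beta\le1/2$, smoothness and the PL inequality give
\begin{equation}\label{eq:desc}
H_s(y_{s+1})\le H_s(y_s)-\rho\Delta_{H_s}(y_s)+\frac\gamma2\|e_s\|^2-\frac{\|y_{s+1}-y_s\|^2}{4\gamma}.
\end{equation}
Write $q_{s+1}=(1+\rho_s)q_s$ with $0\le\rho_s\le\rho$. Then
\[
H_{s+1}+V=(1+\rho_s)(H_s+V)-\rho_s(A+V)\le(1+\rho)(H_s+V).
\]
Combining this with \eqref{eq:desc} and $\Delta_{H_s}(y_s)\ge\phi_s-V$, we obtain
\[
\phi_{s+1}\le\phi_s+2\rho V+\gamma\|e_s\|^2-\frac{\|y_{s+1}-y_s\|^2}{4\gamma}.
\]
Let $\Gamma=\phi_0+4LV+2L\|e\|^2/\mu$, so that $\Gamma\le9L(\ECal_A(z,d)+V)$. Sum the last display, using \eqref{eq:err} and $2L\beta^2/\mu\le1/(8\gamma)$. For every $s\le2S$, this gives
\[
\E\phi_s+\frac1{4\gamma}\E\sum_{l<s}\|y_{l+1}-y_l\|^2\le\Gamma+\frac\Sigma{8\gamma}.
\]
Taking $s=2S$ yields $\Sigma\le8\gamma\Gamma$. Taking $s=S$ then yields $\E\phi_S\le2\Gamma$.

Since $(1+\rho)^S\ge2^L\ge\kappa$, we have $H_s=F$ for $s\ge S$. For these $s$, \eqref{eq:err} shows that $\E\|e_s\|^2/\mu\le Z\coloneqq(1-q)^2\|e\|^2/\mu+8\kappa^2\rho\Gamma$. Iterating \eqref{eq:desc} over the last $S$ steps gives $\E\Delta_F(y_{2S})\le2\exp(-L)\Gamma+Z/2$. Thus
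\[
\E\,\ECal_F(y_{2S},d_{2S})\le2\exp(-L)\Gamma+\tfrac32Z.
\]
The claim follows from $18L\exp(-L)+108L^2\kappa^2/S\le1/(2000\kappa)$.
\end{proof}

\paragraph{The method.}
Let $K=\lceil16\kappa\rceil$ and $\alpha=1/K$. Divide time into consecutive blocks $k=0,1,\ldots$ of lengths $n_0=4K$ and $n_{k+1}=\lfloor(1+\alpha/2)n_k\rfloor$. Write $f_t=\LCal(\cdot,w_t)$, let $h_k$ be the average loss in block $k$, and define
\[
F_0=h_0,\qquad F_k=(1-\alpha)F_{k-1}+\alpha h_k.
\]
Then $F_k=\sum_t\pi_k(t)f_t$ for a distribution $\pi_k$ on time indices that does not depend on the data. Draw $k_0$ uniformly from $[K]$, and call $0,k_0,k_0+K,k_0+2K,\ldots$ \emph{checkpoints}. The method stores two kinds of samples.
\begin{itemize}
\item[(a)] Independently for each checkpoint $c$, it draws in advance a list of $2S$ independent indices from $\pi_c$, conditioned on the following event: for every $r\ge1$, at most $24S2^{-r}$ entries lie in blocks numbered at most $c-rK$. A listed sample is stored from its arrival until the end of the next checkpoint block after $c$.
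\item[(b)] After each checkpoint $c$, it starts $2S$ independent weighted reservoirs of one sample each. A sample in block $l$ has weight $(1-\alpha)^{-l}/n_l$. It replaces the content of a reservoir with probability equal to its share of the total weight seen since $c$.
\end{itemize}
A list has no entries in blocks up to $c-rK$ once $2^r>24S$, so only finitely many lists need to be drawn at any time.

In block $0$, the method plays the origin and forms the pair $(z_0,\hat d_0)=(0,\nabla F_0(0))$. For $k\ge1$, let $c$ be the last checkpoint strictly before $k$. In block $k$, the method plays \eqref{eq:play} with anchor $z_{k-1}$ and also evaluates each new gradient at $z_c$. At the end of the block,
\[
F_k=(1-q)F_c+qB,\qquad1-q=(1-\alpha)^{k-c},
\]
where $B$ is the weighted average of blocks $c+1,\ldots,k$. The vector $\nabla B(z_c)$ is known, and the reservoirs hold $2S$ independent draws from $B$. The method runs \eqref{eq:solver} from $(z_c,\hat d_c)$ with $A=F_c$, using the list of $c$ and the reservoirs. The output is $(z_k,\hat d_k)$.

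All runs between two checkpoints start from the same pair, which is independent of the indices they use. This is why one set of stored samples can serve $K$ runs.

\begin{theorem}[Regret Bound]\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:PL} hold. The method above has buffer size at most $30S=O(\kappa^3\log^2(2\kappa))$. For every sequence of distributions fixed in advance and every $T\ge2$,
\[
\Reg(T)\le C\,\frac{G^2}{\mu}\big(\log T+\kappa^3\big).
\]
It evaluates at most $2T+O(\kappa S\log T)$ gradients in the first $T$ rounds.
\end{theorem}
\begin{proof}
\emph{Resources.} At any time, the lists of the last and next checkpoints and the reservoirs occupy at most $6S$ places. The later lists occupy at most $\sum_{r\ge1}24S2^{-r}=24S$ places. Since $n_{k+1}\ge(1+\alpha/4)n_k$, round $T$ lies in a block $k_*\le1+5K\ln T$. Each run of \eqref{eq:solver} uses $8S$ gradients.

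\emph{Reduction to a fixed sequence.} Since $x_t$ is independent of $w_t$, it suffices to fix the samples and bound $\E\sum_{t\le T}[f_t(x_t)-f_t(u)]$, where $u$ minimizes $\bar f=\frac1T\sum_{t\le T}f_t$. We complete block $k_*$ with copies of $\bar f$, which only adds nonnegative terms. Define
\[
V_k=n_k\Delta_{F_k}(u),\qquad E_k=n_k\,\E[\ECal_{F_k}(z_k,\hat d_k)\mid k_0].
\]
The numbers $V_k$ are deterministic. Assumption~\ref{as:grad} gives $\|\nabla F_0(0)\|\le G$ and $\|\nabla F_0(u)\|\le G$, so $E_0$ and $V_0$ are at most $n_0G^2/(2\mu)$. Sum Lemma~\ref{lem:block} over the blocks and use $(1-\alpha)n_{k+1}\le(1-\alpha/2)n_k$. Conditionally on $k_0$, the expected regret is at most
\begin{equation}\label{eq:total}
E_0+KV_0+\frac{k_*G^2}{2\beta}-\frac12\sum_{k=0}^{k_*}V_k+11\kappa\sum_{k=0}^{k_*}E_k.
\end{equation}
We show that the negative sum pays for the anchor errors.

\emph{Anchor errors.} Under $\pi_c$, the blocks up to $c-rK$ have mass at most $e^{-r}$. By Markov's inequality, the event in (a) fails with probability at most $\frac1{12}\sum_{r\ge1}(2/e)^r<1/4$. Conditioning on it therefore multiplies the bound of Lemma~\ref{lem:solver} by at most $4/3$. Put $\varepsilon=10^{-3}/\kappa$. Since $n_k/n_c\le(1+\alpha/2)^{k-c}\le\sqrt e$, we get
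\begin{equation}\label{eq:rec}
E_k\le3E_c+2\varepsilon(V_c+V_k).
\end{equation}
When $k-c=K$, the coefficient $3$ can be replaced by $(2e^{-2}+\varepsilon)\sqrt e<1/2$.

Let $\KCal$ be the set of checkpoints up to $k_*$. Summing over $\KCal$ and rearranging gives $\sum_{c\in\KCal}E_c\le8E_0+8\varepsilon\sum_{c\in\KCal}V_c$. Each checkpoint serves at most $K$ blocks, so \eqref{eq:rec} gives
\[
\sum_{k=0}^{k_*}E_k\le25KE_0+26\varepsilon K\sum_{c\in\KCal}V_c+2\varepsilon\sum_{k=0}^{k_*}V_k.
\]
Every $k\ge1$ is a checkpoint with probability $1/K$. Averaging over $k_0$, we obtain
\[
11\kappa\,\E\sum_{k=0}^{k_*}E_k\le275\kappa KE_0+KV_0+0.31\sum_{k=0}^{k_*}V_k.
\]
Substituting this into \eqref{eq:total} completes the proof.
\end{proof}

\begin{remark}
The term $\frac{G^2}\mu\log T$ cannot be improved by more than a constant factor. A lower bound of this order holds for one-dimensional quadratic losses with a stationary distribution, even if all samples are kept~\cite{HK14}.
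\end{remark}

\section{Online Stochastic Optimization with a Small Buffer}
We now show that the exponent $3$ cannot be lowered. In our instance, every sample pays a penalty unless the decision lies in a hidden tube. The data reveal the tube only through noisy vectors, and each of these can be read only by replaying an old sample after a newer one has arrived. A second variable lets the samples seen so far avoid the penalty without finding the tube. This preserves the PL inequality but does not help with future samples.

\subsection{Problem Formulation}
Let $D$ be an integer larger than a suitable absolute constant, let $N=2^D$, and let
\begin{equation}\label{eq:lambda}
2^{-D}\le\lambda\le D^{-10}.
\end{equation}
The sample space is $\Omega=[N]$. We regard the dyadic subintervals of $[N]$ as the nodes of a binary tree. An internal node $\nu$ has left child $\nu^-$ and right child $\nu^+$. We write $\nu>i$ if $\min\nu>i$. Sums over $\nu\ni i$ run over the $D$ non-root nodes that contain $i$. For a distribution $p$ on $[N]$, we write $p(\nu)=\sum_{i\in\nu}p_i$.

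Take jointly orthonormal vectors in $\R^d$: a vector $e_\nu$ for each non-root node, a vector $r_\nu$ for each internal node, and a vector $o_{\nu,i}$ for each internal $\nu$ and $i\in\nu^-$. Let $\Pi$ be the projection onto the span of the $r_\nu$, and put
\[
v_{\nu,i}=r_\nu+\lambda^{-3/2}o_{\nu,i}.
\]
We use variables $a,z,b\in\R^d$ and write $y=(a,z)$, $X=(y,b)$, $a_\nu=\langle e_\nu,a\rangle$ and $b_\nu=\langle e_\nu,b\rangle$. Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let $\bar\chi=1-\chi$. Set
\[
\ell=(2\lambda D)^{-1/2},\qquad\epsilon=4D/\ell,\qquad\theta=1/(20D),\qquad R=C_0\lambda^{-1/2},
\]
where the absolute constant $C_0\ge10$ is chosen in the proof of Lemma~\ref{lem:diffuse}. Note that $\epsilon\le CD^{3/2}\sqrt\lambda$.

Let $a^p=\ell\sum_\nu p(\nu)e_\nu$, and let $\CCal=\{a^p:\max_ip_i\le1/2\}$, which is compact and convex. The tube is described by
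\begin{gather*}
\zeta_\nu(a)=\chi(\epsilon a_{\nu^+}),\qquad\Theta(a)=\frac1\ell\sum_{\nu\ \rm internal}a_{\nu^-}\zeta_\nu(a)\,r_\nu,\\
h(y)=\dist(a,\CCal)^2+\|z-\Theta(a)\|^2,\qquad c(y)=\chi(h(y)/\theta^2).
\end{gather*}
For $i\in[N]$, define
\begin{gather*}
\omega_i(b)=\bar\chi\Big(\sum_{\nu>i}(b_\nu-1/N)_+^2\Big),\qquad\varphi_i(b)=2-\frac1{D^2}\sum_{\nu\ni i}\arsinh b_\nu,\\
\psi_i(X)=-\lambda\ell\sum_{\nu\ni i}a_\nu-\lambda\sum_{\nu:\,i\in\nu^-}\zeta_\nu(a)\langle v_{\nu,i},z\rangle+c(y)\,\omega_i(b)\,\varphi_i(b),\\
\bar\psi_i(X)=\bar\chi(\|X\|/R)\,\psi_i(X),\qquad g_i(X)=\tfrac\lambda2\|X\|^2+\bar\psi_i(X).
\end{gather*}
By \eqref{eq:lambda}, $\arsinh(2R)\le D$, so $1\le\varphi_i\le3$ when $\|b\|\le2R$.

The functions $g_i$ will satisfy the PL condition under well-spread distributions. To cover the remaining distributions, we add a variable $s\in\R^N$ that shrinks the construction to a point. Let $\sigma(s)=\bar\chi(\|s\|/R)$ and $k_i(s,X)=\sigma(s)^2\bar\psi_i(X/\sigma(s))$, with $k_i=0$ where $\sigma=0$. Given signs $\xi_i\in\{\pm1\}$, the loss is
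\begin{equation}\label{eq:hard}
\LCal((s,X),i)=\tfrac12\|s-\Lambda\xi_i\mathbf 1_i\|^2+\tfrac\lambda2\|X\|^2+k_i(s,X),
\end{equation}
where $\mathbf 1_i$ is the $i$th standard basis vector and $\Lambda$ is chosen in Lemma~\ref{lem:all}. A subscript $p$ on $\psi$, $\bar\psi$, $g$ or $k$ denotes the average over $i\sim p$.

\subsection{Performance Analysis}
\begin{lemma}[Basic Properties]\label{lem:prop}
The following statements hold.
\begin{itemize}
\item[(a)] On $\|a\|\le2R$, the first two derivatives of $\Theta$ have norm at most $1/20$.
\item[(b)] Let $\|y\|\le2R$. If $\|\Pi z\|\le\|z\|/2$ or $\|y\|\ge R/2$, then $c=1$ near $y$.
\item[(c)] Each $\bar\psi_i$ is $\beta_1$-smooth, where $\beta_1=CD^4\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The components of $\Theta$ depend on disjoint pairs of coordinates. Its first two derivatives are thus bounded by $C(1+\epsilon R)/\ell$ and $C\epsilon(1+\epsilon R)/\ell$. Both are at most $CD^2\sqrt\lambda$.

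(b) Let $\max_ip_i\le1/2$, and descend from the root by always taking the heavier child. The $D$ lighter children have total mass at least $1/2$. So some $\nu$ has both $p(\nu^-)\ge1/(2D)$ and $p(\nu^+)\ge1/(2D)$, and then $\zeta_\nu(a^p)=1$. Consequently, every $a'\in\CCal$ satisfies
\[
10\theta\le\|\Theta(a')\|\le\sqrt D,\qquad\|a'\|\le\ell\sqrt D\le\lambda^{-1/2}.
\]
Suppose that $h(y)\le2\theta^2$, and let $a'$ be the projection of $a$ onto $\CCal$. By (a), $\|z-\Theta(a')\|\le2\theta\le\|\Theta(a')\|/5$. This implies $\|\Pi z\|\ge\frac23\|z\|>0$ and $\|y\|<R/2$. Under either hypothesis of (b), we therefore have $h(y)>2\theta^2$.

(c) Work on $\|X\|\le2R$. The linear term of $\psi_i$ has gradient of norm at most $1$. Since $\lambda\|v_{\nu,i}\|\le2\lambda^{-1/2}$, each of the at most $D$ summands in the second term has value, gradient and Hessian bounded by $CR^2$, $CD^{3/2}R$ and $CD^3$. In the third term, all factors are bounded, with gradients bounded by $CD$ and $CD^2$-Lipschitz. For $c$ and $\omega_i$, this holds because they vary only where the sum of squares inside them is at most $2\theta^2$ and $2$, respectively. The cutoff has first two derivatives bounded by $C/R$ and $C/R^2$, so the product rule gives the claim.
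\end{proof}

\begin{lemma}[PL Condition for Well-Spread Distributions]\label{lem:diffuse}
If $\|p\|\le\lambda^2$, then $|\min g_p|\le C$, and for all $X$,
\[
\Delta_{g_p}(X)\le CD^5\lambda^{-1}\|\nabla g_p(X)\|^2.
\]
\end{lemma}
\begin{proof}
The vectors $\bar v_\nu=\sum_{i\in\nu^-}p_iv_{\nu,i}$ are mutually orthogonal and satisfy
\begin{equation}\label{eq:noise}
\sum_\nu\|\bar v_\nu-p(\nu^-)r_\nu\|^2\le D\lambda^{-3}\|p\|^2\le D\lambda.
\end{equation}
In particular, $\|\bar v_\nu\|\le2$ and $\sum_\nu\|\bar v_\nu\|^2\le2D$. With $\Theta_p(a)=\sum_\nu\zeta_\nu(a)\bar v_\nu$, we have
\[
\psi_p(X)=-\lambda\langle a^p,a\rangle-\lambda\langle\Theta_p(a),z\rangle+c(y)\sum_ip_i\omega_i(b)\varphi_i(b).
\]
Write $\Gamma=\|\nabla g_p(X)\|$.

\emph{Step 1: the region $\|X\|\ge R$.} Let $X'=X$ if $\|y\|\ge R/2$, and $X'=(0,b)$ otherwise. Then $\langle X,X'\rangle\ge\|X\|^2/2$. For $\|X\|\le2R$, Lemma~\ref{lem:prop}(b) shows that $c$ has zero derivative along $X'$, and
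\begin{equation}\label{eq:radial}
|\psi_p(X)|+|\langle\nabla\psi_p(X),X'\rangle|\le C(1+\sqrt\lambda\|X\|),
\end{equation}
with $C$ independent of $C_0$. Here we use that $t\chi'(t)$ and $t/\sqrt{1+t^2}$ are bounded, and that $\sum_{\nu>i}(b_\nu-1/N)_+b_\nu\le4$ wherever $\nabla\omega_i\ne0$. Choose $C_0$ so large that \eqref{eq:radial} gives $\langle\nabla g_p(X),X'\rangle\ge\lambda\|X\|^2/4$ for all $\|X\|\ge R$. Then $\Gamma\ge\lambda\|X\|/4$ in this region.

Inequality \eqref{eq:radial} also gives $|\bar\psi_p|\le C$ everywhere. So $g_p$ attains its minimum, it does so only in $\|X\|<R$, and $|\min g_p|\le C$. For $\|X\|\ge R$, we get $\Delta_{g_p}(X)\le C\lambda\|X\|^2\le C\Gamma^2/\lambda$.

\emph{Step 2: the region $\|X\|<R$.} Here $g_p=Q(y)+\frac\lambda2\|b\|^2+c\sum_ip_i\omega_i\varphi_i$, where
\[
Q(y)=\tfrac\lambda2\|y\|^2-\lambda\langle a^p,a\rangle-\lambda\langle\Theta_p(a),z\rangle.
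\]
Let $y^p=(a^p,\Theta(a^p))$. By \eqref{eq:lambda} and \eqref{eq:noise}, on $\|y\|\le R$ we have
\begin{equation}\label{eq:Q}
\|\nabla^2Q-\lambda I\|\le C\lambda(\epsilon+\epsilon^2R)\le\frac\lambda{20},\qquad\|\nabla Q(y^p)\|\le C\lambda\sqrt D(\epsilon+\sqrt\lambda)\le\frac{\lambda\theta}{20}.
\end{equation}
Put $W=c(y)\sum_ip_i\omega_i(b)$. Since $Q$ is $\frac\lambda2$-strongly convex on this ball and the penalty is nonnegative,
\begin{equation}\label{eq:gap}
\Delta_{g_p}(X)\le\lambda^{-1}\|\nabla Q(y)\|^2+\tfrac\lambda2\|b\|^2+3W.
\end{equation}
If $h(y)\le\theta^2$, then $W=0$ and $\nabla g_p=(\nabla Q,\lambda b)$, and the claim follows. Assume from now on that $h(y)>\theta^2$. We bound the three terms of \eqref{eq:gap}.

\emph{Step 3: the term $\nabla Q$.} Let $\varrho=\|y-y^p\|$. Since $a^p\in\CCal$, Lemma~\ref{lem:prop}(a) gives $\varrho\ge\theta/2$. Consider the direction
\[
\eta=\big(a-a^p,\ z-\Theta(a)+\Theta'(a)(a-a^p)\big).
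\]
It satisfies $\|\eta-(y-y^p)\|\le\varrho/10$, and
\[
\langle\nabla h(y),\eta\rangle=2\langle a-{\rm proj}_{\CCal}(a),a-a^p\rangle+2\|z-\Theta(a)\|^2\ge0.
\]
So the penalty has nonnegative derivative along $\eta$. By \eqref{eq:Q}, $\|\nabla Q(y)-\lambda(y-y^p)\|\le\frac3{20}\lambda\varrho$. Hence $\Gamma\|\eta\|\ge\langle\nabla Q,\eta\rangle\ge0.7\lambda\varrho^2$, which gives $\Gamma\ge\lambda\varrho/2$. It follows that
\begin{equation}\label{eq:floor}
\|\nabla Q(y)\|\le3\Gamma,\qquad\lambda\le80D\Gamma.
\end{equation}

\emph{Step 4: the term $W$.} Let $j$ be the smallest index with $\sum_{\nu>j}(b_\nu-1/N)_+^2<2$. For $i<j$, both $\omega_i$ and $\nabla\omega_i$ vanish at $b$. The vector $b^+=\sum_{\nu>j}(b_\nu)_+e_\nu$ has norm at most $2$.

Suppose that $W>\lambda$. We have $p_j\le\lambda$, and $\{j+1,\ldots,N\}$ is a union of at most $D$ nodes. So some $\nu>j$ satisfies $c\sum_{i\in\nu}p_i\omega_i\ge(W-\lambda)/D$. Every product $\omega_i\varphi_i$ is nonincreasing in $b_\nu$. With $t=\sqrt{1+b_\nu^2}$, this gives
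\[
-\Gamma\le\frac{\partial g_p}{\partial b_\nu}\le\lambda b_\nu-\frac{W-\lambda}{D^3t}.
\]
Since $b_\nu\le2$, we have $b_\nu\le5-t$, and so
\[
\frac{W-\lambda}{D^3}\le t(\Gamma+5\lambda)-\lambda t^2\le\frac{(\Gamma+5\lambda)^2}{4\lambda}.
\]
By \eqref{eq:floor}, we conclude that $W\le CD^5\Gamma^2/\lambda$, whether or not $W>\lambda$.

\emph{Step 5: the term $\|b\|^2$.} The vector $b'=b-b^+$ is orthogonal to $b^+$ and to every $\nabla\omega_i(b)$, and $|\langle\nabla\varphi_i(b),b'\rangle|\le1$. Differentiating $g_p$ along $b'$ gives $\lambda\|b'\|^2\le\Gamma\|b'\|+W$. Hence $\lambda\|b\|^2\le\Gamma^2/\lambda+2W+4\lambda$. Together with \eqref{eq:gap}, \eqref{eq:floor} and Step 4, this proves the lemma.
\end{proof}

\begin{lemma}[PL Condition for All Distributions]\label{lem:all}
Let $\Lambda=C_1\beta_1R/\lambda^2$ for a sufficiently large absolute constant $C_1$. For all choices of the orthonormal vectors and signs, the loss \eqref{eq:hard} satisfies Assumptions~\ref{as:smooth}--\ref{as:PL} with constants
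\[
\beta_0=CD^4\ge1,\qquad G_0=\lambda^{-3},\qquad\mu_0=\beta_0\lambda/D^{14}.
\]
\end{lemma}
\begin{proof}
Suppose $\phi$ is $\tau$-Lipschitz and vanishes outside the ball of radius $2R$. Then $\sigma\phi(X/\sigma)$, extended by zero at $\sigma=0$, is $\tau$-Lipschitz in $X$ and $4\tau R$-Lipschitz in $\sigma\ge0$. The partial derivatives of $\sigma^2\bar\psi_i(X/\sigma)$ have this form. For the derivative in $X$, take $\phi=\nabla\bar\psi_i$ and $\tau=\beta_1$. For the derivative in $\sigma$, take $\phi(Y)=2\bar\psi_i(Y)-\langle\nabla\bar\psi_i(Y),Y\rangle$ and $\tau=C\beta_1R$. The first two derivatives of $\sigma(s)$ are bounded by $C/R$ and $C/R^2$. Therefore
\begin{equation}\label{eq:k}
|k_i|\le C\beta_1R^2,\qquad\|\nabla k_i\|\le C\beta_1R,\qquad k_i\text{ is }C\beta_1\text{-smooth}.
\end{equation}
This gives Assumption~\ref{as:smooth}. It also gives Assumption~\ref{as:grad}, since $2\Lambda+C\beta_1R\le\lambda^{-3}$ by \eqref{eq:lambda}.

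Up to a constant, the mixture under $p$ is $F=P+k_p$, where $P=\frac12\|s-s^p\|^2+\frac\lambda2\|X\|^2$ and $\|s^p\|=\Lambda\|p\|$.

Suppose first that $\|p\|>\lambda^2$, so that $\|s^p\|\ge C_1\beta_1R$. Both $k_p$ and its gradient vanish for $\|s\|\ge2R$. For large $C_1$, \eqref{eq:k} thus gives $|k_p|\le P/2$ and $\|\nabla k_p\|\le\|\nabla P\|/2$ everywhere. Hence $\Delta_F\le\frac32P\le3\lambda^{-1}\|\nabla F\|^2$.

Suppose now that $\|p\|\le\lambda^2$. Write $F=F_1+F_2$ with $F_1(s)=\frac12\|s-s^p\|^2+\sigma(s)^2\min g_p$. The Hessian of $F_1$ is within $C/R^2\le1/2$ of the identity, so $\Delta_{F_1}\le\|\nabla F_1\|^2$. The function $F_2$ equals $\sigma^2\Delta_{g_p}(X/\sigma)$ where $\sigma>0$, and $\frac\lambda2\|X\|^2$ elsewhere. Lemma~\ref{lem:diffuse} gives $F_2\le CD^5\lambda^{-1}\|\nabla_XF\|^2$. Since $F_2$ is nonnegative and $C\beta_1$-smooth, we also have $\|\nabla F_2\|^2\le C\beta_1F_2$. Therefore
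\[
\Delta_F\le\|\nabla F_1\|^2+F_2\le2\|\nabla F\|^2+C\beta_1F_2\le CD^9\lambda^{-1}\|\nabla F\|^2.
\]
For large $D$, both cases give Assumption~\ref{as:PL} with constant $\mu_0$.
\end{proof}

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
There is an absolute constant $\kappa_0$ with the following property. Let $G>0$, $\kappa=\beta/\mu\ge\kappa_0$, $T\ge2$ and $M\ge1$, and suppose that
\[
m+1\le\frac{\kappa^3}{\lceil\log_2(\kappa T)\rceil^{72}}.
\]
Then there is a dimension $n_x\le(\kappa TM)^C$ in which, for every randomized method with buffer size $m$ and at most $M$ queries per round, some loss satisfying Assumptions~\ref{as:smooth}--\ref{as:PL} and some fixed sequence of distributions give
\[
\Reg(T)\ge\frac{G^2}{4\kappa^7\mu}\,T.
\]
\end{theorem}
\begin{proof}
Take $D=\lceil\log_2(\kappa T)\rceil$ and $\lambda=D^{14}/\kappa$. Then $T\le N$, condition \eqref{eq:lambda} holds, and $m\lambda^3\le1/16$. In Lemma~\ref{lem:all}, we have $\beta_0/\mu_0=\kappa$ and $G_0^2/\mu_0\le\kappa^7$. Rescaling the argument and the value of the loss turns $(\beta_0,\mu_0,G_0)$ into $(\beta,\mu,G)$, and multiplies the regret and $G_0^2/\mu_0$ by the same factor. It therefore suffices to prove $\Reg(T)\ge T/4$ for \eqref{eq:hard}.

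Let $\PP_t$ be the point mass at $t$, and draw the signs independently and uniformly. Let the $J\le N^2$ orthonormal vectors be the columns of an independent, uniformly random isometry $U\colon\R^J\to\R^d$. We bound the regret on average over these choices.

\emph{A simulated run.} At the start of round $t$, declare the following vectors \emph{revealed}:
\begin{itemize}
\item every $e_\nu$ with $\min\nu=t$;
\item every $v_{\nu,i}$ such that $\min\nu^+=t$ and $i\in\nu^-$ is in the buffer.
\end{itemize}
For each $\nu$, at most $m$ vectors $v_{\nu,i}$ are ever revealed. Answer the queries of round $t$ with a truncated loss, in which $c$ is replaced by $1$, the terms with $\nu^+>t$ are deleted from the second sum in $\psi_i$, and the terms with $\nu>t$ are deleted from the sum inside $\omega_i$.

These answers depend on $U$ only through revealed vectors. Indeed, if $i\in\nu^-$ is available in a round $t\ge\min\nu^+$, then $i$ was in the buffer at the start of round $\min\nu^+$.

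Call a point $(s,X)$ \emph{safe} in round $t$ if either $\|X\|\ge2R\sigma(s)$, or $(a,z,b)=X/\sigma(s)$ satisfies
\[
a_\nu\le1/N\ \text{ and }\ b_\nu\le1/N\ \text{ for all }\nu>t,\qquad\|\Pi z\|\le\|z\|/2.
\]
By Lemma~\ref{lem:prop}(b), the true and truncated losses have the same value and gradient at safe points.

\emph{All points are safe with high probability.} Condition on the signs, the internal randomness of the method, and the vectors revealed up to round $t$. This determines the decision and the queries of round $t$ in the simulated run. Let $E\subset\R^J$ be spanned by the preimages of the revealed vectors. Each choice of what to reveal depends only on earlier revealed vectors. By induction and rotational invariance, the restriction of $U$ to $E^\perp$ is therefore conditionally a uniform isometry into $(UE)^\perp$. Put $\delta=1/(2RN)$. For any vector $x$ determined by the conditioning, Markov's inequality gives
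\begin{equation}\label{eq:hidden}
\|{\rm proj}_{E^\perp}(U^\top x)\|\le\delta\|x\|
\end{equation}
except with probability at most $J/(\delta^2(d-J))$.

Consider a point with $\|X\|<2R\sigma(s)$, and suppose that \eqref{eq:hidden} holds for $x=a,z,b$. For $\nu>t$, the vector $e_\nu$ is orthogonal to $UE$, so $a_\nu,b_\nu\le1/N$. Next, let $v\in UE$ have coefficients $\tau_{\nu,i}$ on the revealed vectors $v_{\nu,i}$. Then
\[
\|\Pi v\|^2=\sum_\nu\Big(\sum_i\tau_{\nu,i}\Big)^2\le m\sum_{\nu,i}\tau_{\nu,i}^2\le m\lambda^3\|v\|^2\le\frac{\|v\|^2}{16}.
\]
This is where the buffer size enters. It gives $\|\Pi z\|\le(\frac14+\delta)\|z\|$, so the point is safe.

By a union bound, all decisions and queries are safe except with probability at most $\delta'=3T(M+1)J/(\delta^2(d-J))$. When they are all safe, the true and simulated runs coincide.

\emph{The loss of the method.} Let $(s_t,X_t)$ be its decision in the true run. The sign $\xi_t$ appears only in sample $t$, so it is independent of this decision. The expected loss in round $t$ is thus $\Lambda^2/2+\E\,\Xi_t$, where
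\[
\Xi_t=\tfrac12\|s_t\|^2+\tfrac\lambda2\|X_t\|^2+k_t(s_t,X_t).
\]
In the truncated loss of sample $t$ in round $t$, the second sum in $\psi_t$ is empty and $c=\omega_t=1$. At a point of norm $r$, the truncated $g_t$ is therefore at least
\[
\Big(\tfrac\lambda4r^2-\sqrt{\lambda/2}\,r\Big)+\Big(\tfrac\lambda4r^2+\bar\chi(r/R)\Big)\ge-\tfrac12+1.
\]
At a safe decision, this gives $\Xi_t\ge\frac12\|s_t\|^2+\frac12\sigma(s_t)^2\ge\frac12$. In all cases, $\Xi_t\ge-C\beta_1R^2$ by \eqref{eq:k}. Taking $d$ polynomially large in $\kappa TM$ makes $\delta'$ so small that $\E\,\Xi_t\ge1/4$. The dimension is $n_x=N+3d$.

\emph{The comparator.} Let $p$ be uniform on $[T]$, and take $s=0$ and $X=(a^p,\Theta(a^p),0)$. Then $\|X\|<R$ and $c=0$. Since every $o_{\nu,i}$ is orthogonal to $\Theta(a^p)$,
\[
g_p(X)=-\tfrac\lambda2\|a^p\|^2-\tfrac\lambda2\|\Theta(a^p)\|^2\le0.
\]
This decision has total loss at most $T\Lambda^2/2$. So the regret averaged over $U$ and the signs is at least $T/4$, and some fixed choice attains this value.
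\end{proof}

\begin{corollary}[Cubic Threshold]
Fix $\tau\ge0$ and $\delta\in(0,1)$, and let $\kappa\ge\kappa_0$. Consider a method with buffer size $m$ whose number of queries per round is bounded independently of the dimension. Suppose that it guarantees $\Reg(T)\le\kappa^\tau\frac{G^2}\mu T^{1-\delta}$ under Assumptions~\ref{as:smooth}--\ref{as:PL}, for all $T$ and in every dimension. Then
\[
m+1\ge c_{\tau,\delta}\,\kappa^3/\log^{72}\kappa,
\]
where $c_{\tau,\delta}>0$ depends only on $\tau$ and $\delta$. Conversely, for $\tau$ large enough in terms of $\delta$, a buffer of size $O(\kappa^3\log^2\kappa)$ suffices for this guarantee.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $T=\lceil(5\kappa^{\tau+7})^{1/\delta}\rceil$. The converse follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
If $m+1\le\kappa^{3-\varepsilon}$ for some $\varepsilon>0$, the linear bound of Theorem~\ref{thm:lower} applies to every horizon $2\le T\le2^{\kappa^{\varepsilon/72}}/(2\kappa)$. We have not optimized the exponents $72$ and $7$. The hard instance depends on $T$. As with other oracle bounds, the theorem does not restrict methods that exploit a low dimension or an explicit formula for the loss.
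\end{remark}

\section{Application to Robust and Risk-Averse Learning}\label{sec:app}
\subsection{Losses with the Distribution-Free PL Condition}
Assumption~\ref{as:PL} can be checked without knowing the data distribution. Let $\LCal(x,w)=f(\Phi(x),w)$, where each $f(\cdot,w)$ is differentiable and $\mu_1$-strongly convex, and the Jacobian of $\Phi$ satisfies $\Phi'(x)\Phi'(x)^\top\succeq\mu_2I$. By the chain rule, every mixture is PL with constant $\mu_1\mu_2$. Under this Jacobian condition, the class includes the nonlinear least-squares loss discussed in~\cite{PFS23}.

The assumption also passes to the smoothed empirical Conditional Value-at-Risk at level $\alpha\in(0,1]$ of a batch $(w_1,\ldots,w_n)$, namely
\[
\max\Big\{\sum_jq_j\LCal(x,w_j)-\tau\|q\|^2:\ \sum_jq_j=1,\ 0\le q_j\le\frac1{\alpha n}\Big\},\qquad\tau>0.
\]
To see this, take a mixture of such batch losses and freeze the maximizing weights at a point $x$. Up to a constant, the result is an element of $\MCal$. It lies below the given mixture and has the same value and gradient at $x$. The PL inequality at $x$ follows with the same $\mu$. In both examples, Theorem~\ref{thm:upper} applies when Assumptions~\ref{as:smooth} and~\ref{as:grad} also hold.

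\subsection{Robustness and Tracking with Time-Varying Distribution}
The standard restarting argument~\cite{BGZ15} gives one method with guarantees against both benchmarks from the introduction.

\begin{corollary}[Robustness and Tracking]
Suppose that Assumptions~\ref{as:smooth}--\ref{as:PL} hold. Restart the method of Theorem~\ref{thm:upper} every $\tau\ge2$ rounds, and let $\mathcal R=C\lceil T/\tau\rceil\frac{G^2}\mu(\log\tau+\kappa^3)$.
\begin{itemize}
\item[(a)] For every set $\mathcal P$ of distributions that contains $\PP_1,\ldots,\PP_T$,
\[
\sum_{t=1}^T\E\FCal_t(x_t)\le T\inf_x\sup_{\PP\in\mathcal P}\E_{w\sim\PP}\LCal(x,w)+\mathcal R.
\]
\item[(b)] Suppose also that $\Omega$ is a metric space, that every $\LCal(x,\cdot)$ is $K_w$-Lipschitz, and that the type-1 Wasserstein distance between $\PP_t$ and $\PP_{t+1}$ is at most $\eta_t$. Then
\[
\sum_{t=1}^T\E[\FCal_t(x_t)-\inf\FCal_t]\le\mathcal R+2K_w\tau\sum_{t<T}\eta_t.
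\]
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, the total expected loss is at most $\mathcal R+\sum_I\inf_u\sum_{t\in I}\FCal_t(u)$, where $I$ runs over the periods. This implies (a). For (b), let $\eta_I$ be the drift inside $I$. Any two functions $\FCal_t$ with $t\in I$ differ uniformly by at most $K_w\eta_I$. Hence $\inf_u\sum_{t\in I}\FCal_t(u)\le\sum_{t\in I}\inf\FCal_t+2K_w\tau\eta_I$.
\end{proof}

\section{Conclusion}
We determined, up to logarithmic factors, how many samples a dimension-free first-order method must store when the loss is smooth, has bounded gradient differences, and satisfies the PL condition under every mixture. About $\kappa^3$ samples recover the logarithmic regret of strongly convex optimization, up to an additive term, with no bound on the drift. With $\kappa^{3-\epsilon}$ samples, the worst-case regret in high dimension stays linear for a number of rounds exponential in a power of $\kappa$. Our results leave open the exact logarithmic factors, the size of the threshold in low dimension, and the extension to regularized objectives under the proximal PL condition.

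\begin{thebibliography}{99}
\bibitem{BKP+26} A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas, and A.~Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.
\bibitem{BGZ15} O.~Besbes, Y.~Gur, and A.~Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63(5):1227--1244, 2015.
\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{CRE+19} A.~Chaudhry et al. On tiny episodic memories in continual learning. arXiv:1902.10486, 2019.
\bibitem{CPP22} X.~Chen, C.~Papadimitriou, and B.~Peng. Memory bounds for continual learning. In \emph{FOCS}, 2022.
\bibitem{DR26} Y.~Demidovich and P.~Richt\'arik. Drift, computation, and prediction: Toward an optimization foundation for continual learning. arXiv:2612.43520.
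\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem{FLLZ18} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{GLH22} U.~Ghai, Z.~Lu, and E.~Hazan. Non-convex online learning via algorithmic equivalence. In \emph{NeurIPS}, 2022.
\bibitem{HAK07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.
\bibitem{HK14} E.~Hazan and S.~Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. \emph{Journal of Machine Learning Research}, 15:2489--2512, 2014.
\bibitem{HSZ17} E.~Hazan, K.~Singh, and C.~Zhang. Efficient regret minimization in non-convex games. In \emph{ICML}, 2017.
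\bibitem{KNS16} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. In \emph{ECML PKDD}, 2016.
\bibitem{KMD22} S.~Kim, L.~Madden, and E.~Dall'Anese. Online stochastic gradient methods under sub-Weibull noise and the Polyak-\L{}ojasiewicz condition. In \emph{IEEE CDC}, 2022.
\bibitem{KHD20} J.~Knoblauch, H.~Husain, and T.~Diethe. Optimal continual learning has perfect memory and is NP-hard. In \emph{ICML}, 2020.
\bibitem{MKT26} S.~Masiha, N.~Kiyavash, and P.~Thiran. Sharp first-order lower bounds under $\alpha$-Polyak-\L{}ojasiewicz conditions. arXiv:2606.28278, 2026.
\bibitem{MSDC24} I.~Mavrothalassitis, S.~Skoulakis, L.~T. Dadi, and V.~Cevher. Efficient continual finite-sum minimization. arXiv:2406.04731, 2024.
\bibitem{NLST17} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.
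\bibitem{PKQA26} M.~Pedramfar, R.~Khanna, C.~J. Quinn, and V.~Aggarwal. Tilted convexity and an exact offline-online separation. arXiv:2611.03472, 2026.
\bibitem{PFS23} Y.-M. Pun, F.~Farokhi, and I.~Shames. Distributionally time-varying online stochastic optimization under Polyak-\L{}ojasiewicz condition with application in conditional value-at-risk statistical learning. arXiv:2309.09411, 2023.
\bibitem{SN20} A.~S. Suggala and P.~Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In \emph{ALT}, 2020.
\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{YFL23} P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing Polyak-\L{}ojasiewicz functions. In \emph{COLT}, 2023.
\end{thebibliography}

\end{document}
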